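# The Price of Non-retainable Arms in Infinitely Many-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinitely many-armed bandit problem with deterministic rewards and an unknown value distribution, and ask how much the regret must grow if abandoned arms cannot be pulled again. We show that every algorithm can be converted into one that never returns to an abandoned arm and has at most twice the regret, simultaneously on all value distributions. No assumption on the tail is needed, and no factor below $3/2$ is possible. A constant factor also suffices when the horizon is unknown. When new arms can be drawn from two or more pools, we determine the optimal factor: it is exactly $e$ for a known horizon, and $(1+o(1))\ln n/\ln\ln n$ for an unknown horizon of at most $n$.

## 1 Introduction

We consider an agent who has access to an unlimited pool of arms. Each arm has a fixed *value*, which is drawn from an unknown distribution and is received, and thereby observed, whenever the arm is pulled. At every step the agent either draws a new arm or repeats an old one, with the aim of keeping the $n$-step regret small.

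David and Shimkin [7] studied this problem in two versions. With *retainable* arms, any arm seen so far may be repeated. With *non-retainable* arms, such as job offers or wireless channels, an arm disappears as soon as another is pulled. They designed a separate algorithm for each version, both for a known tail function and for an unknown one that satisfies a growth condition. All four algorithms are within a logarithmic factor of a common lower bound. Their follow-up paper [8] attains the order of that lower bound, and again treats non-retainable arms as a separate variant.

These results compare the two versions only through bounds for particular tails. We ask about the versions themselves: *given any algorithm that retains arms, how closely can it be matched, on every distribution at once, by an algorithm that does not?* We call the best possible regret ratio the *price* of non-retainable arms. We also allow $K$ pools of arms, such as several frequency bands, as in the Max $K$-armed bandit [6,9]. The model of [7,8] is the case $K=1$. Our answers are as follows.

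- **Known horizon:** For a single pool the price is between $3/2$ and $2$. For every $K\ge2$ it equals $e$.
- **Unknown horizon:** For a single pool the price is at most $45$. For every $K\ge2$, the price over all horizons up to $n$ is $(1+o(1))\ln n/\ln\ln n$.

In particular, in the model of [7], the minimax regrets of the two versions over any class of distributions differ by a factor of at most $2$. The same is true of the Bayes regrets under any prior.

Infinitely many arms with stochastic rewards were studied in [2,3,15]. Policies that never return to an arm are known to be optimal in some settings, for example with a known prior and discounting [1], and for the average reward of Bernoulli arms [10]. Deterministic rewards with a known distribution were treated in [5]. When the distribution is unknown, a new difficulty appears: the agent may learn that an arm was good only after leaving it. Search with an unknown distribution is also a classical topic in economics [12].

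In a broader context, the closest work is that of Sabato and Hess [14], who emulate algorithms that select from a sample of *fixed* size $m$ by algorithms that select from a stream. For one selection, their general emulator uses up to $m^2$ observations in expectation. Their emulator for utility-based rules uses $O(m)$ observations, by repeating the Secretary algorithm and discarding its failed selections. In our problem the sample size is an arbitrary stopping time, whose mean is unknown. Prophet inequalities give another comparison. Using the maximum of an independent sample as a threshold is the idea of [13], and one threshold for each independent copy of a known instance is used in [4]. Algorithm 2 below combines these two ideas. Those papers compare expected values rather than regrets, and their benchmark does not choose how much to sample.

Section 2 presents the model, and Sect. 3 proves the lower bounds. Section 4 gives conversions for a known horizon, and Sect. 5 for an unknown one. Each of these two sections treats a single pool first and then multiple pools. Section 6 lists the questions that remain.

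## 2 Model Formulation

An *instance* is a tuple $F=(F_1,\dots,F_K)$ of distributions on $[0,1]$, and $\mu^*$ is the largest point in the union of their supports. At each step an algorithm either *draws* a new arm from a pool $k$ of its choice, or *repeats* an arm drawn earlier. The value of a new arm from pool $k$ is an independent sample from $F_k$.

Algorithms may be randomized, and may be tuned to a horizon, a tail function or a prior. An algorithm is *non-retaining* if it only ever repeats the arm pulled at the preceding step.

**Definition 1.** *Let $r(t)$ be the value of the arm pulled at step $t$. The regret of an algorithm $\pi$ on $F$ is*
$$R_n(\pi,F)=E\Big[\sum_{t=1}^n(\mu^*-r(t))\Big].$$

**Definition 2.** *For a set $\mathcal T$ of horizons, let $\rho_K(\mathcal T)$ be the infimum of all $\rho\ge1$ with the following property. For every algorithm $\pi$ there is a non-retaining algorithm $\sigma$ such that*
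$$R_t(\sigma,F)\le\rho\,R_t(\pi,F)\quad\text{for all } F \text{ and all } t\in\mathcal T. \tag{1}$$
*The known-horizon price is $\rho_K=\sup_n\rho_K(\{n\})$. The unknown-horizon price is $\alpha_K(n)=\rho_K(\{1,\dots,n\})$.*

We use the following notation, with a superscript for the algorithm when needed.

- $N_k(t)$ is the number of draws from pool $k$ in the first $t$ steps, and $N(t)=\sum_kN_k(t)$.
- $M(t)$ is the largest value seen in the first $t$ steps.
- $\Delta_k=\mu^*-\int x\,dF_k(x)$ is the expected regret of a draw from pool $k$.
- For the algorithm $\pi$ that is being converted,
$$S_n=\sum_k\Delta_kE[N_k(n)],\qquad H_n=E\big[(n-N(n))(\mu^*-M(n))\big],\qquad g_t=E[\mu^*-M(t)].$$

A new value is independent of the decision to draw it, so $S_n$ is the expected regret incurred on draws. No pull at step $t$ earns more than $M(t)$. Hence
$$R_n(\pi,F)\ge S_n+H_n,\qquad R_n(\pi,F)\ge\sum_{t=1}^ng_t. \tag{2}$$

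To *run* $\pi$ up to step $t$ means to simulate its first $t$ steps, making its draws for real and answering its repeats from memory. A run takes $N(t)$ real steps and does not need to retain any arm.

*Remark 1.* The obvious conversion runs $\pi$ and then waits for an arm at least as good as $M(n)$. It loses an unbounded factor. Let the values be uniform, and let $\pi$ keep the best of $N=\lceil\sqrt n\rceil$ draws, which has regret $O(\sqrt n)$. The wait exceeds $w$ with probability $N/(N+w)$, so the converted algorithm has regret of order $\sqrt n\ln n$.

## 3 Lower Bounds

We begin with lower bounds on both prices.

**Theorem 1.**

*(a) $\rho_1\ge3/2$.*

*(b) $\rho_K\ge e$ for every $K\ge2$.*

*(c) $\alpha_K(n)\ge(1-o(1))\ln n/\ln\ln n$ for every $K\ge2$.*

The proof rests on the fact that matching the regret of $\pi$ requires matching its number of draws from each pool. The reason is that a pool may contain rare bad arms, which dominate the cost of drawing from it although they are seldom seen.

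**Lemma 1.** *Let $\mathcal T\subseteq\{1,\dots,n\}$, $\rho>\rho_K(\mathcal T)$ and $\delta>0$. For every $\pi$ there is a non-retaining $\sigma$ that satisfies* (1) *and also*
$$E[N^\sigma_k(t)]\le\rho\,E[N^\pi_k(t)]+\delta\quad\text{for all } F,\ k \text{ and } t\in\mathcal T. \tag{3}$$

*Proof.* Let $0<\eta<1$ and $\phi(x)=1-\eta^2(1-x)$. Let $\hat\pi$ simulate $\pi$, applying $\phi^{-1}$ to the observed values. When a draw falls outside $[1-\eta^2,1]$, $\hat\pi$ ignores it and draws again from the same pool. Choose a non-retaining $\hat\sigma$ that satisfies (1) relative to $\hat\pi$. Let $\sigma$ simulate $\hat\sigma$, applying $\phi$ to the observed values. The map $\phi$ multiplies all regrets by $\eta^2$, so $\sigma$ satisfies (1) relative to $\pi$.

Fix $F$ and $k$. Form an instance $G$ by applying $\phi$ to all values, and then replacing each draw from pool $k$ by $0$ with probability $\eta$. On $G$, a pull of a nonzero arm has regret at most $\eta^2$. Counting the ignored zeros separately gives
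$$R_t(\hat\pi,G)\le n\eta^2+\frac{\eta}{1-\eta}E_F[N_k^\pi(t)].$$
Each draw from pool $k$ of $G$ has expected regret at least $\eta(1-\eta^2)$. With probability $(1-\eta)^n$, none of the first $n$ arms of that pool is replaced. Therefore
$$R_t(\hat\sigma,G)\ge\eta(1-\eta^2)(1-\eta)^nE_F[N_k^\sigma(t)].$$
Combine these bounds and divide by $\eta$. Both expectations are at most $n$, so (3) holds once $\eta$ is small enough in terms of $n$, $\rho$ and $\delta$. □

*Proof of Theorem 1.* In each part we specify an algorithm $\pi$ and a base instance $F^0$, and take $\sigma$ from Lemma 1. We write $P_0,E_0$ for probability and expectation on $F^0$. Counts without a superscript refer to $\sigma$.

In parts (a) and (b), let $U$ be an independent uniform step in $\{1,\dots,n\}$, and let $Y$ be the value pulled by $\sigma$ at step $U$. Then $R_n(\sigma,F)=nE[\mu^*-Y]$. Since $\sigma$ is non-retaining, $Y$ is the value of the *last* arm drawn up to step $U$. Let $Z_1,Z_2,\dots$ be the successive values in pool 1.

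We shall use the following change of measure. Let $G$ be obtained from $F^0$ by replacing each draw from one pool by the value $1$ with probability $q$. Let $\mathcal E$ be an event determined by the history up to a fixed step, or up to step $U$. Suppose that on $\mathcal E$ at most $L$ draws from that pool are made up to this step. Coupling the two instances gives
$$P_G(\mathcal E)\ge(1-q)^{\lfloor L\rfloor}P_0(\mathcal E). \tag{4}$$
The factor is at least $1/2$ when $qL\le1/2$.

**(a)** Let $\rho>\rho_1$. Fix an integer $s\ge2$ and $0<\gamma\le1/2$. Set $m=s^2$ and $\delta=\gamma$, and take $n\ge\gamma^{-(m+1)^2}$. Define decreasing values
$$x_j=1-\gamma^{(m+1-j)^2},\qquad 1\le j\le m.$$
Let $h_0=0$, $h_j=\max(0,1/s-1/j)$ for $1\le j<m$, and $h_m=1$. The instance $F^0$ is supported on these values, with $P_0(Z_1\ge x_j)=h_j$.

The algorithm $\pi$ stops drawing at the first $d$ for which the best of its $d$ draws is at least $x_d$, and at $d=m$ at the latest. It then repeats its best arm.

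Fix $j$, put $p=m+1-j$, and let $G$ be as in (4) with $1-q=\gamma^{2p}$. On $G$, the algorithm $\pi$ can end with the value $x_i$ only if none of the first $i$ arms has value $1$. Since
$$(m+1-i)^2+2pi=p^2+2pj+(i-j)^2,$$
we obtain
$$R_n(\pi,G)\le m+n\sum_{i=1}^m\gamma^{(m+1-i)^2+2pi}\le2mn\gamma^{p^2+2pj}.$$
On the other hand, (4) gives
$$R_n(\sigma,G)\ge n\gamma^{p^2+2p(j-1)}P_0(Y=x_j,\ N(U)<j).$$
By (1), the last probability is at most $2\rho m\gamma^2$.

Let $\nu=\min\{d:Z_d\ge x_d\}\le m$. Sum the last bound over $j$, and recall that $Y=Z_{N(U)}$. It follows that $N(U)\ge\nu$ except with probability $2\rho m^2\gamma^2$. Hence, by (3),
$$E_0[\nu]-2\rho m^3\gamma^2\le\rho E_0[N^\pi(n)]+\gamma.$$
Neither expectation depends on $\gamma$ or $n$, so $\rho\ge E_0[\nu]/E_0[N^\pi(n)]$. Now
$$E_0[N^\pi(n)]=\sum_{d=0}^{m-1}(1-h_d)^d\le s+\sum_{d\ge s}e^{1-d/s}\le2s+1,\qquad E_0[\nu]=\sum_{d=0}^{m-1}\prod_{j\le d}(1-h_j).$$
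For $d=\lfloor su\rfloor$ and $s\to\infty$, the product tends to $1$ if $u\le1$, and to $ue^{1-u}$ if $u>1$. By Fatou's lemma,
$$\liminf_{s\to\infty} E_0[\nu]/s\ge1+\int_1^\infty ue^{1-u}\,du=3.$$
Thus $\rho\ge3/2$.

**(b)** Here and in part (c) it suffices to take $K=2$, since any further pools can be made copies of pool 2. Let $\rho>\rho_2$. Fix $m\ge2$ and $0<\gamma\le1/2$, and set $\delta=\gamma$. This time we use increasing values $x_i=1-\gamma^i$, $1\le i\le m$.

Put $T_m=1$. For $i=m-1,\dots,1$, put $L_i=\lceil T_{i+1}/\gamma\rceil$, and choose an integer $T_i\ge L_i$ with $(1-1/(2L_i))^{T_i}\le\gamma^m$. Take $n\ge(1+T_1)\gamma^{-m}$.

The algorithm $\pi$ draws once from pool 1. If the value is $x_i$, it draws $T_i$ arms from pool 2. It then repeats its best arm. Thus a worse first offer leads to a longer search elsewhere. In $F^0$, pool 1 is uniform on $\{x_1,\dots,x_m\}$, and all arms of pool 2 have value $0$. We show that three kinds of events are unlikely on $F^0$.

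First, $R_n(\pi,F^0)\le2n\gamma$ and $\mu^*\ge1/2$, so
$$P_0(Y=0)\le4\rho\gamma. \tag{5}$$

Second, fix $i<m$, and let $G$ be as in (4) for pool 2, with $q=1/(2L_i)$. Then
$$R_n(\pi,G)\le1+T_1+n\gamma^{i+1}+n\gamma^m\le3n\gamma^{i+1}.$$
A pull of $x_i$ has regret $\gamma^i$ on $G$. So (1) and (4) give
$$P_0(Y=x_i,\ N_2(U)\le L_i)\le6\rho\gamma. \tag{6}$$

Third, for $i<m$, let $\mathcal E_i$ be the event that, within the horizon, $\sigma$ makes more than $L_i$ draws from pool 2 without having seen any of $x_1,\dots,x_i$. Let $F^i$ be $F^0$ with pool 1 made uniform on $\{x_{i+1},\dots,x_m\}$. On $F^i$, (3) gives $E[N_2(n)]\le2\rho T_{i+1}$. A history that avoids $x_1,\dots,x_i$ is at least as likely on $F^i$ as on $F^0$. By Markov's inequality,
$$P_0(\mathcal E_i)\le P_{F^i}(\mathcal E_i)\le2\rho\gamma. \tag{7}$$

The union of the events in (5)–(7) has probability at most $8m\rho\gamma$. Outside this union, we claim that $x_m>Z_1>\dots>Z_j$ implies $N_1(U)>j$. Indeed, the arm pulled at step $U$ comes from pool 1. If $N_1(U)\le j$, its value is some $x_i$ with $i<m$, and all earlier values from pool 1 are larger. By the exclusion of (6), more than $L_i$ draws from pool 2 have been made. They all precede the draw of this arm, because it is the last arm drawn. So $\mathcal E_i$ occurs, which is a contradiction.

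Since $N_1^\pi(n)=1$, (3) now yields
$$\rho+\gamma\ge\sum_{j=0}^{m-1}\left[\binom{m-1}{j}m^{-j}-8m\rho\gamma\right]=\Big(1+\frac1m\Big)^{m-1}-8m^2\rho\gamma.$$
Let $\gamma\to0$ and then $m\to\infty$.

**(c)** We may assume that $\alpha_2(n)\le\ln n/\ln\ln n$. Set $\rho=\alpha_2(n)+1$, $\delta=1$, $\lambda=2\lceil\ln n\,\ln\ln n\rceil$ and $J=\lfloor\log_\lambda n\rfloor-1$, with $n$ large.

The algorithm $\pi$ draws from pool 1 at step 1. It draws from pool 2 at all steps in the intervals $(\lambda^j,2\lambda^j]$, $j\ge1$. At all other steps it repeats its best arm. In $F^0$, the arms of pool 1 have value $1/2$ and those of pool 2 have value $0$.

Fix $1\le j\le J$, and put $t=\lambda^{j+1}$, $q=\lambda^{-j}\ln\lambda$ and $L=1/(2q)$. Let $G$ be as in (4) for pool 2. Then
$$R_t(\pi,G)\le2\lambda^j+t(1-q)^{\lambda^j}\le3\lambda^j.$$
If $\sigma$ sees no value $1$ by step $t/2$, it incurs regret at least $t/4$ on $G$. By (1) and (4),
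$$P_0\big(N_2(t/2)\le L\big)\le24\rho/\lambda. \tag{8}$$

Let $Q(u)$ count the pulls of arms of pool 2, including repeats, up to step $u$. On $F^0$ the regret equals $E_0[Q(u)]/2$. So (1) gives $E_0[Q(\lambda^{i+1})]\le2\rho\lambda^i$ for $0\le i\le J$. By Markov's inequality,
$$P_0\big(N_2(\lambda^j)>L\big)\le\frac{4\rho\ln\lambda}{\lambda},\qquad P_0\big(Q(t)\ge t/2\big)\le\frac{4\rho}{\lambda}. \tag{9}$$

Outside the events in (8) and (9), $\sigma$ draws from pool 2 during $(\lambda^j,t/2]$, and pulls an arm of pool 1 during $(t/2,t]$. Being non-retaining, it must draw from pool 1 during $(\lambda^j,\lambda^{j+1}]$. Summing over $j$ and using (3),
$$\rho+1\ge J\Big(1-\frac{\rho(28+4\ln\lambda)}{\lambda}\Big)=(1-o(1))\frac{\ln n}{\ln\ln n}.\qquad\square$$

## 4 Known Horizon

In this section the horizon $n$ is given. Here and in Sect. 5, the conversions use $\pi$ as a black box, know nothing about $F$, and are cut off when the horizon ends.

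### 4.1 Single Pool

We draw the internal random bits of $\pi$ once and keep them fixed. We also attach an independent uniform tag to each arm, and order arms of equal value by their tags. For the analysis, an arm may be identified with its quantile in this order. The successive arms $X=(X_1,X_2,\dots)$ are then independent and uniform on $[0,1]$, with values $v(X_j)$ for a nondecreasing function $v$. The algorithm uses only values and comparisons.

For a sequence of arms $x$, let $\tau(x)$ be the number of draws that $\pi$ makes in $n$ steps when it is fed with $x$. Let $I(x)$ be the index of the best of these draws. Write $x^{i,z}$ for $x$ with its $i$-th entry replaced by $z$. For $t\ge i$, define
$$A_t^i=\{z:\ \tau(X^{i,z})\le t,\ I(X^{i,z})=i\}.$$
This set depends only on the arms $X_j$ with $j\le t$ and $j\ne i$. Membership can be tested by replaying $\pi$ on recorded values.

**Algorithm 1 (KH&SP – Known Horizon and Single Pool).**

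1. *Parameters: A horizon $n$ and an algorithm $\pi$.*
2. *Run $\pi$ up to step $n$. Let $\tau=\tau(X)$ and $I=I(X)$.*
3. *For $t=\tau,\tau+1,\dots$, draw an arm $X_{t+1}$. Accept it if $X_{t+1}>X_I$ or $X_{t+1}\in A_t^I$.*
4. *Repeat the first accepted arm up to step $n$.*

An arm is accepted if it beats the lost arm $X_I$. It is also accepted if the replay shows that $\pi$ would have finished with it as the best arm, had it arrived in place of $X_I$. The second condition removes the long wait of Remark 1.

**Theorem 2.** *Let $K=1$. For every $n$, $\pi$ and $F$, the KH&SP Algorithm $\sigma$ satisfies*
$$R_n(\sigma,F)\le2R_n(\pi,F).$$
*Hence $3/2\le\rho_1\le2$.*

Every regret bound for retainable arms therefore holds for non-retainable arms at twice the size. For example, let $D(\epsilon)$ be the distance from $\mu^*$ to the upper $\epsilon$-quantile of the values, and let $\epsilon^*(n)=\sup\{\epsilon\in[0,1]:nD(\epsilon)\le1/\epsilon\}$. For known $D$, [7, Theorem 2] gives regret at most $(\ln n+1)/\epsilon^*(n)+2$ with retainable arms. We obtain $(2\ln n+2)/\epsilon^*(n)+4$ with non-retainable arms, in place of the bound $(10\ln n+8)/\epsilon^*(n)+4$ of [7, Theorem 3].

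To prove the theorem, we ignore the cutoff at the horizon, and let $T=T(X)$ be the index of the accepted arm. Let $\mathcal G_t^i$ be the $\sigma$-field generated by the random bits of $\pi$ and the arms $X_j$ with $j\le t$, $j\ne i$. Define
$$B_t^i=\{z\in A_t^i:\ T(X^{i,z})>t\}.$$
This set is determined by $\mathcal G_t^i$. It consists of the choices for the $i$-th arm under which the algorithm would still be searching for a replacement of that arm after $t$ draws. We write $|\cdot|$ for Lebesgue measure.

If $A_t^i$ did not change with $t$, the probability $|A_t^i|$ of starting such a search would cancel against its mean length, which is at most $1/|A_t^i|$. A cancellation of this kind is used in [14]. The following lemma shows that the bound survives when the sets grow adaptively.

**Lemma 2.** *For all $s\ge i$,*
$$E\Big[\sum_{t\ge s}|B_t^i|\ \Big|\ \mathcal G_s^i\Big]\le1.$$

*Proof.* We drop the superscript $i$. Let $D_t=A_t\setminus B_t$, and let
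$$C_t=\{z:\ \tau(X^{i,z})>t,\ \ z>X_j\text{ for all } j\le t,\ j\ne i\}.$$
The sets $B_t$, $C_t$ and $D_t$ are disjoint. Define
$$\Psi_t=\frac{|D_t|}{|A_t|+|C_t|}\in[0,1],$$
with $0/0=0$. It suffices to show that
$$E[\Psi_{t+1}-\Psi_t\mid\mathcal G_t]\ge|B_t|, \tag{10}$$
since the lemma then follows by summing over $t$.

Condition on $\mathcal G_t$. Let $a,b,c,d$ be the measures of $A_t,B_t,C_t,D_t$, so that $a=b+d$. Put $c(y)=|C_t\cap(y,1]|$, and suppose that $X_{t+1}=y$. Up to a null set,
$$A_{t+1}\cup C_{t+1}=A_t\cup\big(C_t\cap(y,1]\big),$$
so the denominator of $\Psi_{t+1}$ is $a+c(y)$.

A point $z\in A_{t+1}\setminus A_t$ has $\tau(X^{i,z})=t+1$, and therefore lies in $B_{t+1}$. A point $z\in B_t$ moves to $D_{t+1}$ exactly when $y\in A_t$ or $y>z$. Hence
$$|D_{t+1}|=\begin{cases}a,& y\in A_t,\\ d+|B_t\cap[0,y)|,& y\notin A_t.\end{cases}$$
In particular $\Psi_{t+1}\ge\Psi_t$, which proves (10) when $b=0$. When $b>0$, we have
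$$\Psi_{t+1}-\Psi_t\ \ge\ \begin{cases}\dfrac{a}{a+c(y)}-\dfrac{d}{a+c},& y\in B_t,\\[3mm] \dfrac{b}{a+c},& y\in D_t,\\[3mm] \dfrac{|B_t\cap[0,y)|}{a+c(y)},& y\in C_t.\end{cases}$$
Integrate over $y$. The two terms $\pm bd/(a+c)$ cancel. Exchanging the order of integration in the third case, we get
$$E[\Psi_{t+1}-\Psi_t\mid\mathcal G_t]\ge\int_{B_t}\left[\frac{a}{a+c(z)}+\int_{C_t\cap(z,1]}\frac{dy}{a+c(y)}\right]dz.$$
The function $c(\cdot)$ is absolutely continuous, with derivative $-\mathbf 1_{C_t}$ almost everywhere. So the inner integral equals $\ln\frac{a+c(z)}{a}$. The bracket thus has the form $u-\ln u$ with $u>0$, and is at least $1$. This proves (10). □

*Proof of Theorem 2.* We first bound the number of draws. We have $X_i\in B_t^i$ exactly when $I=i$ and $\tau\le t<T$. Moreover, $X_i$ is independent of $\mathcal G_t^i$. The sets $B_t^i$ are empty unless $\tau\ge i$, and this event belongs to $\mathcal G_i^i$. By Lemma 2,
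$$E[T-\tau]=\sum_i\sum_{t\ge i}E|B_t^i|\le\sum_iP(\tau\ge i)=E[\tau].$$
In particular, $T$ is finite almost surely, and the expected regret of $\sigma$ on draws is at most $\Delta_1E[T]\le2S_n$.

We next bound the regret on repeats, which is $(n-T)^+(\mu^*-v(X_T))$. Put
$$\ell(x)=(n-\tau(x))\big(\mu^*-v(x_{I(x)})\big),$$
so that $\ell\ge0$ and $E[\ell(X)]=H_n$. If $X_T>X_I$, the regret on repeats is at most $\ell(X)$. This case contributes at most $H_n$ in expectation.

Otherwise $X_T\in A^I_{T-1}$. The replay on $X^{I,X_T}$ then makes fewer than $T$ draws, and its best arm is $X_T$. So the regret on repeats is at most $\ell(X^{I,X_T})$. Define
$$\Lambda_t^i=\int_{A_t^i}\ell(X^{i,z})\,dz\quad(t\ge i),\qquad\Lambda_{i-1}^i=0.$$
The variable $\Lambda_t^i$ is $\mathcal G_t^i$-measurable and nondecreasing in $t$. Its limit has expectation $E[\ell(X)\mathbf 1\{I=i\}]$. Given $\mathcal G_t^i$, the arms $X_i$ and $X_{t+1}$ are independent and uniform. So the second case contributes at most
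$$\begin{aligned}
&\sum_i\sum_{t\ge i}E\Big[\mathbf 1\{X_i\in B_t^i\}\,\mathbf 1\{X_{t+1}\in A_t^i\}\,\ell(X^{i,X_{t+1}})\Big]=\sum_i\sum_{t\ge i}E\big[|B_t^i|\,\Lambda_t^i\big]\\
&\qquad=\sum_i\sum_{s\ge i}E\Big[(\Lambda_s^i-\Lambda_{s-1}^i)\sum_{t\ge s}|B_t^i|\Big]\le\sum_iE[\ell(X)\mathbf 1\{I=i\}]=H_n,
\end{aligned}$$
where the inequality follows from Lemma 2.

Altogether $R_n(\sigma,F)\le2S_n+2H_n$, and (2) completes the proof. □

### 4.2 Multiple Pools

With several pools, a replay may ask for draws from a pool that was never sampled. By Theorem 1(b), the factor $2$ can no longer be attained. We use independent runs instead of replays.

**Algorithm 2 (KH&MP – Known Horizon and Multiple Pools).**

1. *Parameters: A horizon $n$ and an algorithm $\pi$.*
2. *Run $\pi$ up to step $n$, and let $\theta$ be the best value drawn.*
3. *Start an independent run of $\pi$ up to step $n$.*
   - *a. As soon as it draws a value at least $\theta$, stop the run and repeat that arm up to step $n$.*
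   - *b. If it ends without such a value, lower $\theta$ to the best value of this run and return to 3.*

**Theorem 3.** *For every $K$, $n$, $\pi$ and $F$, the KH&MP Algorithm $\sigma$ satisfies*
$$R_n(\sigma,F)\le e\,R_n(\pi,F).$$
*Hence $\rho_K=e$ for every $K\ge2$.*

The constant $e$ arises as the expected time at which a continuous i.i.d. sequence first increases, a classical quantity (see [11, Sect. 5.1.3]).

*Proof.* Generate independent complete runs $j=1,2,\dots$ in advance. Let run $j$ have $\tau_j$ draws, best value $M_j$, and total regret $V_j$ on its draws. It is started only on the event
$$\mathcal E_j=\{M_1>\dots>M_{j-1}\},$$
which is the sure event for $j\le2$. This event is independent of run $j$, and by symmetry $P(\mathcal E_j)\le1/(j-1)!$.

If an arm is accepted in run $j+1$, then run $j$ was completed. The accepted arm has value at least $M_j$, and is repeated at most $n-\tau_j$ times. Therefore
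$$R_n(\sigma,F)\le\sum_{j\ge1}E\Big[\mathbf 1_{\mathcal E_j}\big(V_j+(n-\tau_j)(\mu^*-M_j)\big)\Big]\le\sum_{j\ge1}\frac{S_n+H_n}{(j-1)!}.$$
By (2), the right side is at most $eR_n(\pi,F)$. □

## 5 Unknown Horizon

We now require a single algorithm $\sigma$ to match $\pi$ at all horizons. The algorithm $\pi$ may resume drawing any number of times. Whenever $\sigma$ follows it, $\sigma$ loses its current arm and has to find another.

### 5.1 Single Pool

We simulate three independent copies of $\pi$. Each copy takes its draws from its own *tape*, which is a list of values drawn in advance. The tapes grow by doubling.

**Algorithm 3 (UH&SP – Unknown Horizon and Single Pool).**

1. *Parameter: An algorithm $\pi$. Set $b=1$.*
2. *Extend each tape to length $b$ by new draws. Let $\theta$ be the smallest of the three tape maxima.*
3. *Draw further arms, without writing them on the tapes, until one has value at least $\theta$.*
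4. *Check whether all three copies can make their next step within their tapes.*
   - *a. If so, advance each copy by one step, repeat the current arm once, and return to 4.*
   - *b. If not, double $b$ and return to 2.*

When one copy causes a doubling, its own tape may be atypical. The other two tapes are independent of that copy, and their smaller maximum is low enough to be matched quickly.

**Theorem 4.** *Let $K=1$. For every $\pi$, the UH&SP Algorithm $\sigma$ satisfies*
$$R_n(\sigma,F)\le45\,R_n(\pi,F)\quad\text{for all } n \text{ and } F.$$

*Proof.* Generate the infinite tapes in advance, together with a separate sequence of arms for each execution of step 3. Let $N^c$ and $M^c$ refer to copy $c$.

At the $t$-th repeat, all copies have made $t$ steps within their tapes. So the repeated arm has value at least $\min_cM^c(t)$. The expected regret on repeats up to step $n$ is thus at most $3\sum_{t\le n}g_t$.

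Call the execution of steps 2 and 3 with a given $b$ *stage $b$*. This stage can begin within the first $n$ steps only if one of the events $\mathcal E_{b,c}=\{N^c(n)>b/2\}$ occurs. Let $W_{b,c}$ be the number of draws that step 3 would take in stage $b$ if tape $c$ were left out of the minimum. It is at least the actual number of draws, and it is independent of $\mathcal E_{b,c}$.

The event $W_{b,c}>w$ requires the maxima of two tapes to exceed $w$ further values. Break ties at random. The largest of these $2b+w$ values must lie on one of the two tapes. After this tape is removed, the largest remaining value must lie on the other. Hence
$$E[W_{b,c}]\le\sum_{w\ge0}\frac{2b}{2b+w}\cdot\frac{b}{b+w}=2b\sum_{j=b}^{2b-1}\frac1j\le2b.$$

For $b\ge2$, step 2 takes $3b/2$ draws. So the expected number of draws made in stage $b$ within the horizon is at most
$$\sum_{c=1}^3P(\mathcal E_{b,c})\Big(\frac{3b}2+2b\Big)=\frac{21}{2}\,b\,P(N^\pi(n)>b/2).$$
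This bound also holds for $b=1$, where the expected number is at most $5$.

The powers of two below $2N^\pi(n)$ sum to less than $4N^\pi(n)$. Thus $E[N^\sigma(n)]\le42E[N^\pi(n)]$, and
$$R_n(\sigma,F)\le42S_n+3\sum_{t\le n}g_t.$$
The theorem follows from (2). □

### 5.2 Multiple Pools

By Theorem 1(c), no constant factor is possible here. We balance the number of times the arm is replaced against the delay in following $\pi$. For $j\ge1$, let
$$m_j=\lceil\ln(j+2)\rceil,\qquad\lambda_j=1+\lceil j/m_j^2\rceil,\qquad t_{j+1}=\lambda_jt_j,$$
with $t_0=0$ and $t_1=1$. Note that $m_j\ge2$ and $\lambda_j\ge2$.

**Algorithm 4 (UH&MP – Unknown Horizon and Multiple Pools).**

1. *Parameter: An algorithm $\pi$. Set $j=1$.*
2. *Bring $m_j$ independent reference runs of $\pi$ up to step $t_j$, continuing the existing ones and starting new ones as needed. Let $\theta_j$ be the smallest of their best values.*
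3. *Make fresh independent runs of $\pi$ up to step $t_j$, stopping as soon as a value at least $\theta_j$ is drawn.*
4. *Repeat that arm $t_{j+1}-t_j$ times. Increase $j$ by one and return to 2.*

**Theorem 5.** *For every $K$ and $\pi$, the UH&MP Algorithm $\sigma$ satisfies*
$$R_n(\sigma,F)\le(1+o(1))\frac{\ln n}{\ln\ln n}\,R_n(\pi,F)\quad\text{for all } F,$$
*where the $o(1)$ term depends only on $n$. Hence $\alpha_K(n)=(1+o(1))\ln n/\ln\ln n$ for every $K\ge2$.*

*Proof.* Define $J$ by $t_J\le n<t_{J+1}$. Since $\ln\lambda_j\sim\ln j$, we have $\ln t_j\sim j\ln j$, and so $J\sim\ln n/\ln\ln n$. Iteration $j$ is preceded by $t_j-1$ repeats, so only the iterations $j\le J$ matter.

The reference runs have total expected regret at most $m_JS_n$.

Consider step 3 of iteration $j$. The fresh run number $w+1$ starts only if the best values of the first $w$ fresh runs are all below those of the $m_j$ reference runs. By symmetry, this event has probability at most $\binom{m_j+w}{w}^{-1}$, and it is independent of run $w+1$. So the expected regret of this step is at most
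$$S_{t_j}\sum_{w\ge0}\binom{m_j+w}{w}^{-1}=\frac{m_j}{m_j-1}S_{t_j}\le\frac{m_j}{m_j-1}S_n.$$

Finally, $E[\mu^*-\theta_j]\le m_jg_{t_j}$. The sequence $g_t$ is nonincreasing, and $t_j\le2(t_j-t_{j-1})$. So the expected regret of step 4 is at most
$$m_j\lambda_jt_jg_{t_j}\le2m_j\lambda_j\sum_{t_{j-1}<t\le t_j}g_t.$$

Summing over $j$ and using (2),
$$R_n(\sigma,F)\le\Big(m_J+\sum_{j\le J}\frac{m_j}{m_j-1}+2\max_{j\le J}m_j\lambda_j\Big)R_n(\pi,F).$$
The sum is $(1+o(1))J$. The other two terms are $o(J)$, because $m_j\lambda_j\le2m_j+j/m_j$. □

## 6 Conclusion

With deterministic rewards and a single pool, the ability to retain arms is worth only a constant factor in regret. This holds for every algorithm and every value distribution, whether or not the horizon is known. A second pool raises the price to exactly $e$ for a known horizon, and to $(1+o(1))\ln n/\ln\ln n$ for an unknown one.

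We have not determined the exact constants for a single pool. The known-horizon price lies in $[3/2,2]$, and the constant $45$ has not been optimized. Our lower bounds use pools with rare bad arms, so the price may be smaller for restricted classes, such as distributions with polynomial tails. It would also be of interest to obtain conversions that preserve high-probability bounds on the regret.
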